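\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=black,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sd}{sd}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\keypoint}[1]{\par\medskip\begin{center}
\parbox{0.9\textwidth}{\bfseries #1}\end{center}\medskip}

\begin{document}

\title{On the Coherence Bound for the Generalization Gap:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Why does agreement among per-example gradients force gradient descent to
generalize? Chatterjee and Zielinski answer with a bound on the expected
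generalization gap in terms of the coherence of the gradients during
training. We give a half-page proof that tracks one quantity: the standard
deviation of the parameters with respect to a single training example.

The original proof treats an iterate as independent of an example it was
trained on, and the statement needs a small correction as a result. For
$m$ examples and a $\beta$-smooth loss, we prove the stated inequality, under
the original hypotheses, with $(1+1/m)\beta$ as the Lipschitz constant of the
gradients. We also prove it with $\beta$ itself when coherence is evaluated at
the iterate averaged over one example. Finally, we show that if neither
change is made, the inequality is false for every $m$.
\end{abstract}

\maketitle

\section{Introduction}

The theory of Coherent Gradients holds that gradient descent generalizes when
different examples pull the parameters in similar directions.
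\citet{CZ} measure this similarity by the \emph{coherence}
\[
\alpha(w) \equiv
\frac{\|\E_{z\sim\D}\, g(w,z)\|^2}{\E_{z\sim\D}\,\|g(w,z)\|^2}\in[0,1],
\]
where $\D$ is the data distribution, $g(w,z)$ is the gradient of the loss on
example $z$ at parameters $w$, and $0/0$ is read as $0$. Their main result
(their Theorem~1) concerns $T$ steps of (stochastic) gradient descent on $m$
examples, with step sizes $\eta_t$ and iterates $w_t$. It bounds the expected
generalization gap by
\begin{equation}\label{eq:cz}
|\gap(\D,m)| \le \frac{L^2}{m}\sum_{t=1}^T K_t(\beta)\,\eta_t\,
\E\sqrt{2\,(1-\alpha(w_{t-1}))},
\qquad
K_t(\beta)\equiv\prod_{k=t+1}^T(1+\eta_k\beta),
\end{equation}
where $L$ and $\beta$ are Lipschitz constants of the loss and of its
gradient.\footnote{The expectation on the right is not written in the
original, although $w_{t-1}$ is random. The need for a correction does not
depend on this reading; see the end of Appendix~\ref{app:counter}.}
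We ask two questions about this bound:
\begin{enumerate}
\item[\textbf{Q1.}] Is there a direct route from coherence to the gap?
\item[\textbf{Q2.}] Coherence describes \emph{fresh} examples, but training
reuses old ones. How does the first control the second?
\end{enumerate}
Our answers are as follows:
\begin{enumerate}
\item[\textbf{A1.}] \textbf{One triangle inequality for standard deviations
gives the whole recursion.} The complete proof is in
Appendix~\ref{app:proof}, and relies on no earlier result.
\item[\textbf{A2.}] \textbf{Reuse has a small but unavoidable cost.} We prove
\eqref{eq:cz} with $(1+1/m)\beta$ in place of $\beta$.
\end{enumerate}

The main text of \citet{CZ} leaves the Lipschitz constants unspecified, and
$(1+1/m)\beta$ is a Lipschitz constant of the gradient, so we obtain the theorem
as worded there. Their Appendix~C claims more, namely \eqref{eq:cz} for
\emph{any} smoothness constant $\beta$, including the least. We do not prove
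that claim: it is false (Theorem~\ref{thm:counter}).

\section{The Proof, Informally}\label{sec:informal}

Lack of coherence is a normalized variance. If
\[
\sigma(w)\equiv
\Big(\E_{z\sim\D}\,\big\|g(w,z)-\E_{z'\sim\D}\,g(w,z')\big\|^2\Big)^{1/2}
\]
is the standard deviation of the per-example gradient at $w$, and all gradients
have norm at most $L$, then expanding the square gives
\begin{equation}\label{eq:sigma}
\sigma(w)^2=(1-\alpha(w))\;\E_{z\sim\D}\|g(w,z)\|^2\le L^2\,(1-\alpha(w)).
\end{equation}

This suggests measuring stability by a standard deviation too. Hold everything
in a training run fixed except the first example $z_1$. As $z_1$ varies, the
iterate $w_t$ ranges over a cloud of points with some mean $\bar w_t$. A descent
step can widen the cloud in two ways. It stretches distances to the mean by at
most $1+\eta_t\beta$, and it moves the mean by an amount that depends on $z_1$.
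The second effect is where coherence enters:
\keypoint{The mean of the cloud does not depend on the example being varied.
At that point the example is fresh, however often it has been used in training.}
\noindent The spread of its gradient there is therefore exactly $\sigma$.

\section{An Example of Dependence}\label{sec:example}

At the iterate itself the example is not fresh. The proof of Lemma~11 in
\citet{CZ} bounds the expected distance between $g(w_t,z_1)$ and the gradient of
a new example by $\sqrt2\,\sigma(w_t)$. That step would be valid if $w_t$ were
independent of $z_1$, but in general it fails.

\begin{example}[Used and Fresh]
Let $\D$ be uniform on $\{1,\dots,N\}$, let $e_0,\dots,e_N$ be the standard
basis of $\R^{N+1}$, and for $0<\varepsilon<\pi/6$ put
\[
\ell(w,z)=-w\cdot e_0+\cos(w\cdot e_z+\varepsilon).
\]
Train on the single example $z_1$ from $w_0=0$ with step size $1$. Every other
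example $z$ keeps the gradient $-e_0-(\sin\varepsilon)e_z$, so
$\sigma(w_t)^2\le\varepsilon^2+1/N$ at all times. Meanwhile
$y=w\cdot e_{z_1}+\varepsilon$ evolves by $y\mapsto y+\sin y$, and so at some
step it lies in $[\pi/6,5\pi/6]$. The gradient of $z_1$ is then at distance at
least $1/2$ from that of every other example, however small $\varepsilon$ and
$1/N$ are. \qed
\end{example}

\section{Bounding the Gap with Coherence}\label{sec:bound}

\runin{Setting.}
The hypotheses are those of \citet{CZ}. The distribution $\D$ lives on a finite
set. Each loss $\ell(\cdot,z)\colon\R^d\to\R$ is differentiable, and its
gradient satisfies
\[
\|g(w,z)\|\le L,\qquad \|g(v,z)-g(w,z)\|\le\beta\,\|v-w\|
\qquad\text{for all } v,w.
\]
The training examples $z_1,\dots,z_m$ are drawn from $\D$, the mini-batches
$B_1,\dots,B_T$ are uniformly random $b$-element subsets of $\{1,\dots,m\}$, and
all these draws are independent. Full-batch descent is the case $b=m$. Given any
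step sizes $\eta_t\ge0$ and any starting point $w_0$,\footnote{For a random
initialization independent of the other draws, condition on $w_0$ and average.}
the iterates are
\[
w_t=F_t(w_{t-1}),\qquad
F_t(w)\equiv w-\frac{\eta_t}{b}\sum_{j\in B_t}g(w,z_j),
\]
and the expected generalization gap is
\[
\gap(\D,m)\equiv
\E\Big[\E_{z\sim\D}\,\ell(w_T,z)-\frac1m\sum_{j=1}^m\ell(w_T,z_j)\Big].
\]
We write $\E_1$ for the average over $z_1$ alone, and $\bar w_t\equiv\E_1w_t$.

\begin{theorem}[Generalization Theorem]\label{thm:main}
Let $\beta'\equiv(1+1/m)\beta$. Then
\begin{align}
|\gap(\D,m)| &\le \frac{L^2}{m}\sum_{t=1}^T K_t(\beta)\,\eta_t\,
\E\sqrt{2\,(1-\alpha(\bar w_{t-1}))}, \label{eq:mean}\\
|\gap(\D,m)| &\le \frac{L^2}{m}\sum_{t=1}^T K_t(\beta')\,\eta_t\,
\E\sqrt{2\,(1-\alpha(w_{t-1}))}. \label{eq:iterate}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

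Three consequences show how little separates this from \eqref{eq:cz}.
\begin{itemize}
\item If $\alpha\ge a_t$ on the convex hull of the possible values of $w_t$,
then $\alpha(\bar w_t)\ge a_t$. So \eqref{eq:cz} holds, constants unchanged,
with $a_{t-1}$ in place of $\alpha(w_{t-1})$.
\item Bernoulli's inequality gives $K_t(\beta')\le K_t(\beta)^{1+1/m}$. So
\eqref{eq:iterate} is within a factor of $2$ of \eqref{eq:cz} unless the
expansion term $K_1(\beta)$ already exceeds $2^m$.
\item For a constant step size with $\eta\beta\ge2/m$, we have
$1+\eta\beta'\le 1+\eta\beta+(\eta\beta)^2/2\le e^{\eta\beta}$. In this range
\eqref{eq:iterate} gives the fixed-step bound of \citet[Corollary~13]{CZ}, whose
expansion term is $e^{(T-t)\eta\beta}$, with the original $\beta$.
\end{itemize}
Nevertheless, the difference cannot be removed.

\begin{theorem}[A Correction Is Necessary]\label{thm:counter}
For every $m\ge1$, there is an instance of the setting above, with $L=13$,
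$\beta=1$, $b=m$ and $\eta_t=1$, in which \eqref{eq:cz} fails.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:counter}. Theorem~\ref{thm:main} does not depend on it.
\end{proof}

\section{Comparison with Other Arguments}

\runin{Coupled Runs.}
The only earlier argument for \eqref{eq:cz} that we know of is that of
\citet{CZ}. Following \citet{HRS}, it couples two training runs, splits each
step into cases according to the mini-batch, and unrolls the distance between
the runs. It then converts the resulting gradient differences into coherence.
This takes six intermediate results (their numbers 6 and 8--12), and the
conversion is invalid (Section~\ref{sec:example}). In our recursion there is no
second run and no case split. Nor is there a gradient difference to convert,
because $\sigma$ appears directly.

Two ingredients are shared. The replace-one formula for the gap is classical
\citep{BE,SSSS}, and the unrolling of $(1+\eta_t\beta)$-Lipschitz updates is
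from \citet{HRS}.

\runin{Gradient Variance and Reused Examples.}
\citet{KL} use the variance of fresh gradients along the trajectory, but allow
only one pass over the data. \citet{ZLZ} point out that the independence this
provides is lost over several passes, and use a variance over the training set
instead. The closest work on this issue is \citet{VFKR}, who use smoothness to
absorb the dependence into the stability recursion, as we do in passing from
\eqref{eq:mean} to \eqref{eq:iterate}. They work with coupled runs, contractive
updates, and a covariance bound that is uniform over the parameters.

\runin{Varying One Example.}
Variance with respect to a single coordinate is the quantity in the inequality
of \citet{ES}, and mean-square stability of the parameters is studied by
\citet{LY}. The idea of comparing training with a forecast that ignores some of
the examples appears, for noisy gradient descent, in \citet{NHDKR}.

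\section{Discussion and an Open Question}

The qualitative conclusion of \citet{CZ} stands: coherence during training
bounds the gap, at every batch size and for every schedule of step sizes. What
remains open is the least factor by which $\beta$ must be multiplied in
\eqref{eq:cz}. Theorem~\ref{thm:main} shows that $1+1/m$ is enough.
Appendix~\ref{app:counter} rules out every factor below
$1+(\sqrt{1+1/m}-1)/m$, which is about $1+1/(2m^2)$.

\appendix

\section{Proof of the Generalization Theorem}\label{app:proof}

For a random vector $X$, let $\sd(X)\equiv(\E_1\|X-\E_1X\|^2)^{1/2}$. Like any
standard deviation, it obeys the triangle inequality, ignores summands that do
not depend on $z_1$, and is at most $(\E_1\|X\|^2)^{1/2}$. Put
$s_t\equiv\sd(w_t)$, so that $s_0=0$.

\runin{From the Gap to $s_T$.}
Let $w_T'$ be the output when $z_1$ is replaced by an independent copy $z_1'$.
It has the same law as $w_T$ and is independent of $z_1$, so $\E\,\ell(w_T',z_1)$
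is the expected test loss. By symmetry, $\E\,\ell(w_T,z_1)$ is the expected
training loss. Given all draws but $z_1$ and $z_1'$, the two outputs are i.i.d.,
with mean squared distance $2s_T^2$. Hence
\begin{equation}\label{eq:gap}
|\gap(\D,m)|\le L\,\E\|w_T'-w_T\|\le\sqrt2\,L\,\E s_T.
\end{equation}

\runin{One Step.}
The map $F_t$ is $(1+\eta_t\beta)$-Lipschitz for every value of $z_1$. The only
summand of $F_t(\bar w_{t-1})$ that depends on $z_1$ is
$-\eta_t\,p_t\,g(\bar w_{t-1},z_1)$, where $p_t\equiv\mathbf 1\{1\in B_t\}/b$.
Therefore
\begin{align*}
s_t&\le\sd\big(F_t(w_{t-1})-F_t(\bar w_{t-1})\big)+\sd\big(F_t(\bar w_{t-1})\big)\\
&\le(1+\eta_t\beta)\,s_{t-1}+\eta_t\,p_t\,\sigma(\bar w_{t-1}).
\end{align*}
Since $p_t$ has mean $1/m$ and is independent of $\bar w_{t-1}$,
\begin{equation}\label{eq:rec}
\E s_t\le(1+\eta_t\beta)\,\E s_{t-1}+\frac{\eta_t}{m}\,\E\,\sigma(\bar w_{t-1}).
\end{equation}

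\runin{Back to the Iterate.}
For fixed $v$ and $w$, we have
$|\sigma(v)-\sigma(w)|\le\sd(g(v,z_1)-g(w,z_1))\le\beta\|v-w\|$. Thus
$\E\,\sigma(\bar w_{t-1})\le\E\,\sigma(w_{t-1})+\beta\,\E s_{t-1}$, and
\eqref{eq:rec} gives
\begin{equation}\label{eq:rec2}
\E s_t\le(1+\eta_t\beta')\,\E s_{t-1}+\frac{\eta_t}{m}\,\E\,\sigma(w_{t-1}).
\end{equation}
Unroll \eqref{eq:rec} and \eqref{eq:rec2} from $s_0=0$, use
$\sigma\le L\sqrt{1-\alpha}$ from \eqref{eq:sigma}, and substitute in
\eqref{eq:gap}. This yields \eqref{eq:mean} and \eqref{eq:iterate}
respectively. \qed

\section{Proof That a Correction Is Necessary}\label{app:counter}

We build a loss for which all fresh examples agree after the first step, while
the influence of the training set grows faster than $(1+\eta\beta)^t=2^t$. As in
the worst-case analyses of \citet{THG}, we prescribe the loss at selected points
and interpolate.

\runin{Interpolation.}
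We use the theorem of \citet{Wells}, in the form given by
\citet[Theorem~3.4]{ALM}. Let $A\subseteq\R^d$, and suppose that
$f\colon A\to\R$ and $G\colon A\to\R^d$ satisfy
\begin{equation}\label{eq:wells}
\big|\,2(f(q)-f(p))-(G(p)+G(q))\cdot(q-p)\,\big|
\le\tfrac12\big(\|q-p\|^2-\|G(q)-G(p)\|^2\big)
\end{equation}
for all $p,q\in A$. Then $f$ extends to a differentiable function on $\R^d$
whose gradient is $1$-Lipschitz and equals $G$ on $A$.

\runin{The Loss.}
Fix $m$, $T$ and $N>m$. Let $\D$ be uniform on $\{1,\dots,N\}$, and let
$e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. Set
\[
\delta\equiv\sqrt{1+1/m}-1,\qquad c\equiv\frac{\delta+1/m}{2},\qquad
\rho\equiv2+\frac{\delta}{m},\qquad x_t\equiv\frac{\rho^{\,t-T}}{2m}.
\]
For $1\le t\le T$ and an $m$-element set $U\subseteq\{1,\dots,N\}$, write
$e_U\equiv\sum_{z\in U}e_z$ and $P(t,U)\equiv6t\,e_0+x_te_U$. For each example
$z$, prescribe the following values and gradients:
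\[
\begin{array}{l|c|c}
\text{point} & f & G\\ \hline
0 & 0 & -m\,x_1\,e_z\\
P(t,U)\text{ with } z\in U & -c\,x_t^2 & -x_t\,(e_U+\delta e_z)\\
P(t,U)\text{ with } z\notin U & 0 & -(1-1/m)\,x_t\,e_U\\
\text{any point at distance}\ge6\text{ from all of the above} & 0 & 0
\end{array}
\]

We check \eqref{eq:wells}. It is trivial for two points of the last row. Since
$|f|\le1$ and $\|G\|\le1$ throughout, it also holds for any two points at
distance $\Delta\ge6$, because $4+2\Delta\le(\Delta^2-4)/2$.

The remaining pairs are $p=P(t,U)$ and $q=P(t,V)$ with the same $t$. Both sides
of \eqref{eq:wells} are then proportional to $x_t^2$, so we compute with
$x_t=1$. If $r\equiv|V\setminus U|$, then
\[
q-p=e_V-e_U,\qquad\|q-p\|^2=2r,\qquad e_V\cdot(q-p)=r,\qquad e_U\cdot(q-p)=-r.
\]
If $z$ lies in both sets or in neither, the left side of \eqref{eq:wells} is $0$
and $\|G(q)-G(p)\|\le\|q-p\|$. Otherwise, by symmetry, let $z\in V\setminus U$.
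The left side is $|{-2c}+\delta+r/m|=(r-1)/m$. The right side has the same
value, since
\[
\|G(q)-G(p)\|^2=(1+\delta)^2+(r-1)+r\Big(1-\frac1m\Big)^2+\frac{m-r}{m^2}
=2r-\frac{2(r-1)}{m}.
\]

Let $f_z$ be the resulting extension. Every point either belongs to the last row
or is within distance $6$ of a point in another row. Hence $\|\nabla f_z\|\le7$
and $|f_z|\le43$ everywhere, and the loss
\[
\ell(w,z)\equiv f_z(w)-6\,w\cdot e_0
\]
satisfies the hypotheses with $L=13$ and $\beta=1$, for all $T$ and $N$.

\runin{The Gap.}
Run full-batch descent from $w_0=0$ with $\eta_t=1$. Keep $T$ fixed and let
$N\to\infty$. With probability tending to $1$, the training examples are
distinct and form an $m$-element set $U$. In that case $w_1=P(1,U)$, and the
average training gradient at $P(t,U)$ is $-6e_0-(1+\delta/m)\,x_te_U$. By
induction $w_t=P(t,U)$ for $1\le t\le T$, so the final test loss exceeds the
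training loss by $c\,x_T^2(1-m/N)$. For all other samples the two losses differ
by at most $86$. Therefore
\[
\lim_{N\to\infty}\gap(\D,m)=\frac{c}{4m^2},
\]
a positive number that does not depend on $T$.

\runin{The Claimed Bound.}
At $0$ and at each $P(t,U)$, every gradient has $e_0$-component $-6$, so
\eqref{eq:sigma} gives $1-\alpha\le\sigma^2$ there. We have $\sigma(0)\le mx_1$.
We also have $\sigma(P(t,U))^2\le4m/N$, because all examples outside $U$ share
one gradient and the rest are within distance $2$ of it. Since $1-\alpha\le1$
always, samples with repeats contribute nothing in the limit. So the terms of
\eqref{eq:cz} with $t\ge2$ tend to $0$, and the upper limit of its right side as
$N\to\infty$ is at most
\[
\frac{L^2}{m}\cdot2^{T-1}\cdot\sqrt2\,m\,x_1
=\frac{L^2}{\sqrt2\,m}\Big(\frac2\rho\Big)^{T-1}.
\]
Since $\rho>2$, this is less than $c/(4m^2)$ for large $T$. Fixing such a $T$
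and then taking $N$ large violates \eqref{eq:cz}. \qed

\runin{Remarks.}
If $\beta$ is multiplied by $\lambda$ in \eqref{eq:cz}, the ratio $2/\rho$
becomes $(1+\lambda)/\rho$, so the failure persists for $1\le\lambda<1+\delta/m$.

For $m=1$ there are no repeats, and the estimates on coherence hold in every
run. The failure therefore remains if the expectation in \eqref{eq:cz} is
dropped or replaced by a maximum over runs. It also remains if $\alpha$ is
measured on the training set, since the right side is then $0$.

\end{document}
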